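# Dropout Reaches the Computational Limit of Single-Index Learning, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout has mostly been analyzed as a regularizer. It has remained open whether it can lower the exponent of the dimension in the number of samples needed to learn a nonlinear feature. This work studies the question for Gaussian single-index models of order $k\ge3$ in dimension $d$, where the benchmark for stochastic gradient descent (SGD) is $d^{k-1}$ samples. We train one neuron by multi-pass SGD, with a constant step size and one fresh mask per step, and return the last iterate.

With keep probability $p$, a dense direction is recovered from $d^{\varepsilon}\max\{d^{k-1}p^{k-2},\,p^{-k}\}$ samples, which is $d^{k/2+\varepsilon}$ at $p=d^{-1/2}$. Below this threshold, the early movement of the weights is noise. At $p=1/d$, the same algorithm recovers a flat $s$-sparse direction from $s^k\,\mathrm{polylog}\,d$ samples. Both exponents match statistical query lower bounds. For constant $s$, the second result is exponentially better than anything a rotation-equivariant algorithm can achieve.

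## 1 Introduction

Dropout (Srivastava et al., 2014) trains a network through a random mask that is redrawn at every step. Its theory explains which penalty the masks induce and how that penalty controls capacity. Many feature learning problems have a different bottleneck: the sample already determines the feature, but the gradient is too noisy to find it.

The standard example is the single-index model, in which the label depends on a Gaussian input $x\in\mathbb R^d$ through one projection $\langle\theta,x\rangle$. If the first informative Hermite coefficient has degree $k$, small-step online SGD needs about $d^{k-1}$ samples (Ben Arous et al., 2021). The statistical query limit is $d^{k/2}$ (Damian et al., 2024), and it drops to $s^k$ for an $s$-sparse direction with $s\le\sqrt d$ (Vural and Erdogdu, 2024; Chen et al., 2025). These limits have been reached by procedures designed for the purpose. We ask:

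> *Can dropout alone carry ordinary SGD to these limits, and how does the required sample size depend on the dropout rate?*

Our starting point is an idea of Yang et al. (2023), who studied networks pruned at random before training. An average mask hurts the signal more than the noise. With a polynomial activation, however, learning is governed by the masks that retain the most signal, so the signal survives while the noise shrinks by $\sqrt p$. Their argument requires a signal supported on one coordinate. We show that when all masks act on one shared weight vector, as in dropout, the principle also applies to dense signals and changes the exponent of $d$. Our contributions are as follows.

- **Intermediate dropout.** A dense direction is recovered once $n$ exceeds
$$n_*(p)=\max\{d^{k-1}p^{k-2},\ p^{-k}\}$$
by a factor $d^\varepsilon$. The minimum of $n_*$ is $d^{k/2}$, attained at $p=d^{-1/2}$. We also show that $n_*(p)$ is where the early movement of the weights switches from noise to signal.

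- **Extreme dropout.** At $p=1/d$, the trained weights reveal the signed support of a flat $s$-sparse direction from $s^k\,\mathrm{polylog}\,d$ samples. The algorithm has no sparsity penalty and does not know $s$.

- **Technique.** We control data reuse through one counting lemma. It covers the dependent entries of the empirical Hermite tensor, together with the diagonal entries that dropout amplifies.

### 1.1 Related Works

**Theory of dropout.** The induced penalty was studied by Wager et al. (2013), Helmbold and Long (2015) and Arora et al. (2021). Wager et al. (2014) obtained faster error decay for linear classifiers in topic models, and Mianjy and Arora (2020) proved convergence in the kernel regime. Mori and Mignacco (2025) computed optimal dropout rates for online learning with a sample size proportional to $d$. To our knowledge, no earlier work shows that dropout lowers the dimension exponent for learning a nonlinear feature.

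**Learning single-index models.** Smoothing the loss was proposed for tensor PCA by Anandkumar et al. (2017) and Biroli et al. (2020). Wei et al. (2026) asked whether the rate $d^{k/2}$ is possible without explicit smoothing. They obtained it from time averages of Langevin dynamics, followed by an eigenvector computation or a second training stage. Their Langevin iterates themselves stay nearly orthogonal to $\theta$. Kovačević et al. (2026) studied the gain from data reuse for quadratic links. For sparse directions, Vural and Erdogdu (2024) and Chen et al. (2025) reach $s^k$ by building coordinate selection into training. Lower bounds for rotation-invariant learners go back to Ng (2004); see also Warmuth et al. (2021).

The closest work is Damian et al. (2023). They run one-pass SGD on a loss averaged over spherical perturbations of radius $\varrho\le d^{1/4}$, then turn the smoothing off, and need about $d^{k-1}\varrho^{4-2k}$ samples. Our first branch $d^{k-1}p^{k-2}$ is their signal amplification with $\varrho^2=1/p$. What is new is that single Bernoulli masks achieve it for the last iterate of multi-pass SGD, with no schedule. The branch $p^{-k}$ and the sparse result arise because masks single out the coordinate basis. Proposition 4.2 shows that neither spherical smoothing nor averaged Langevin dynamics can match the sparse result.

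## 2 Preliminaries and Problem Formulation

**Notations.** We write $\ell=\log d$, and $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$. Constants $c,C$ may depend on $k$, the label law and fixed exponents. We write $X\lesssim Y$ for $X\le d^{o(1)}Y$.

### 2.1 Settings

**Definition 2.1 (Data distribution).** Let $\theta\in\mathbb R^d$ be a unit vector. The input is $x\sim N(0,I_d)$. The label $y\in\{\pm1\}$ depends on $x$ only through $z=\langle\theta,x\rangle$, and
$$\lambda:=\mathbb E[y\,\mathrm{He}_k(z)]>0 .$$
We observe $n$ independent examples.

A general label $y'$ has *generative exponent* $k$ if $k$ is the first positive degree with $\mathbb E[\mathrm{He}_k(z)\mid y']\not\equiv0$. In that case $y=\operatorname{sign}\mathbb E[\mathrm{He}_k(z)\mid y']$ satisfies Definition 2.1. The statistical query lower bounds of Damian et al. (2024) and Chen et al. (2025) refer to this exponent.

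**Model and dropout.** We use the homogeneous Hermite neuron
$$f(w;x)=\|w\|^k\,\mathrm{He}_k\big(\langle w,x\rangle/\|w\|\big)=\langle H(x),w^{\otimes k}\rangle ,$$
where $H(x)$ is the $k$-th Hermite tensor. A mask $m$ has independent Bernoulli$(p)$ entries, and $\widetilde w=m\odot w/p$. Thus $f(\widetilde w;x)$ is the neuron under input dropout, with its pre-activation standardized after masking.

**Training algorithm.** Draw $w^{(0)}\sim N(0,I_d/d)$. At each step, choose one training example $(x,y)$ uniformly, draw one fresh mask, and descend the correlation loss:
$$w^{(i+1)}=w^{(i)}+\eta\,y\,\nabla_w f(m\odot w/p;x)\big|_{w=w^{(i)}} .$$
The output $\widehat w$ is the first iterate of norm at least $R$.

**Condition 2.2.** (1) The order $k\ge3$ and the law of $(z,y)$ do not depend on $d$. (2) $1/d\le p\le1$. (3) $R\le d$. (4) $\eta=d^{-30k}$.

The step size keeps the running time polynomial. We have not optimized it.

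## 3 Intermediate Dropout

### 3.1 Main result

In this section $p=d^{-\beta}$, $R=\log d$, and $\|\theta\|_\infty\le(\log d)/\sqrt d$. The last assumption holds with high probability for a uniformly random $\theta$. It therefore holds for any $\theta$ after a random rotation of the inputs.

**Theorem 3.1 (Signal learning).** Fix $\beta\in(0,1)$ and $\varepsilon>0$. Under Condition 2.2, if $n\ge d^{\varepsilon}n_*(p)$, then with high probability training stops within $d^{31k}$ steps and
$$\big\|\widehat w/\|\widehat w\|-\theta\big\|\le 3/\log d ,$$
up to the sign of $\theta$ when $k$ is even. In particular, $d^{k/2+\varepsilon}$ samples suffice at $p=d^{-1/2}$.

**Theorem 3.2 (Noise fitting).** Fix $\beta\in[0,1)$, $\varepsilon>0$ and $\gamma\in(0,1)$, and put $\gamma_0=\min\{\varepsilon,1-\beta\}/3$. Under Condition 2.2, suppose $d^{1+\varepsilon}\le n\le n_*(p)$. There is a deterministic step $i_\gamma$ such that, with high probability:

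1. $|\langle w^{(i)},\theta\rangle|\le d^{-\gamma_0}$ for all $i\le i_\gamma$.
2. The displacement $\Delta=w^{(i_\gamma)}-w^{(0)}$ satisfies $\|\Delta\|\ge c\,d^{-\gamma}$ and $|\langle\Delta,\theta\rangle|\le d^{-\gamma_0}\|\Delta\|$.

Under the hypotheses of Theorem 3.1, the proof shows the opposite: any displacement of length at least $c\,d^{-\gamma}$, with $\gamma<\gamma_0$, is asymptotically parallel to $\theta$. So $n_*(p)$ is the threshold for what SGD learns first. Theorem 3.2 does not exclude recovery later in training.

### 3.2 Proof Outline

The average mask gives $\mathbb E\langle\widetilde w,\theta\rangle=\langle w,\theta\rangle$, which suggests that dropout gains nothing. The gradient, however, sees the $(k-1)$-st moment of this overlap, and that moment is governed by the favorable masks. Put
$$\delta=\frac1{pd},\qquad \nu=\sqrt{d/n}\,\max\{1,(p^2d)^{-(k-1)/2}\},\qquad\text{so that}\quad \nu^2=\delta^{k-2}\,\frac{n_*(p)}n. \tag{1}$$

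**Initialization.** The unmasked overlap has size $d^{-1/2}$, while the masked overlap fluctuates on the larger scale $\sqrt\delta$. The sampling noise in the mask-averaged gradient has size $\nu$. For $p\ge d^{-1/2}$, its order is the same as without dropout. For smaller $p$, two masks rarely intersect and the noise grows.

**Entire training process.** We write the weights as the initialization, plus a multiple of $\theta$, plus a remainder. The remainder expands in finitely many polynomials of the data. Bounding these polynomials once controls the whole trajectory for as long as $\nu t\ll1$.

**Feature growing phase.** The signal coefficient becomes large in time about $\delta^{-(k-2)/2}$. By (1), this precedes time $1/\nu$ exactly when $n\gg n_*(p)$.

The proofs are in Appendix B.

## 4 Extreme Dropout

The threshold for dense directions is worst at $p=1/d$. For sparse directions, this same rate attains the optimal exponent.

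**Theorem 4.1 (Sparse directions).** Let $\theta$ have entries $\pm s^{-1/2}$ on a set $S$ of size $s\le\sqrt d$, and vanish elsewhere. Under Condition 2.2, take $p=1/d$, $R=d$, and $n\ge s^k\log^{C}d$ for a sufficiently large constant $C$. With probability $1-o(1)$ for even $k$, and $1-2^{-s}-o(1)$ for odd $k$, training stops within $d^{31k}$ steps and:

1. $|\langle\widehat w,\theta\rangle|\ge(1-o(1))\,s^{-1/2}\|\widehat w\|$.
2. $S=\{j:|\widehat w_j|\ge1/2\}$, and $\widehat w$ has the signs of $\theta$ on $S$, up to a global sign when $k$ is even.

Thus magnitude pruning of the trained neuron identifies $\theta$ exactly.

**Proof Outline.** Most nonempty masks that meet $S$ meet it in one coordinate, so the coordinates of $S$ behave like separately pruned neurons. As in Yang et al. (2023), the best-initialized one grows first. Masks that retain both this coordinate and a second one then write the rest of the support into the weights. Appendix C gives the details.

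Call an algorithm *rotation-equivariant* if rotating all inputs rotates the law of its output. Examples are our algorithm at $p=1$, smoothed SGD, and averaged Langevin dynamics. The following standard counting argument applies whatever the running time.

**Proposition 4.2.** The unit-norm output $\widehat\theta$ of a rotation-equivariant algorithm satisfies $\mathbb P(|\langle\widehat\theta,\theta\rangle|\ge a)\le2^{n+1}e^{-da^2/2}$ for every $\theta$ and every $a\in(0,1)$.

*Proof.* The probability does not depend on $\theta$, so take $\theta$ uniform on the sphere. It is then independent of the inputs and of the algorithm's random seed. Given these, there are at most $2^n$ possible outputs. Each fixed unit vector $v$ satisfies $\mathbb P(|\langle v,\theta\rangle|\ge a)\le2e^{-da^2/2}$, and a union bound finishes the proof. ∎

Such algorithms need $\Omega(d/s)$ samples to match item 1 of Theorem 4.1. For constant $s$, dropout needs only $\mathrm{polylog}\,d$.

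## 5 Discussion and Future Direction

One training rule reaches both the dense and the sparse statistical query exponents, with only the keep probability and the stopping radius changed. Our analysis uses a normalized Hermite neuron, a very small step size, and keep probabilities that vanish with $d$. It makes no claim about ReLU networks at constant dropout rates. Extending Theorem 3.2 to all polynomial times remains open, as does the multi-index case.

## Appendix A. Preliminary for Analysis

Let $Y=yH(x)-\lambda\theta^{\otimes k}$, and let $Z$ be the average of $Y$ over the training set. Given the data and the current iterate, the mean SGD step is $\eta\nabla L(w)$, where
$$L(w)=\big\langle\lambda\theta^{\otimes k}+Z,\ \mathbb E_m\widetilde w^{\otimes k}\big\rangle .$$
We use two standard facts: $\mathbb E\|H(x)\|_F^2\le k!\,d^k$, and $\mathbb E\langle H(x),U\rangle^2=k!\,\|U\|_F^2$ for symmetric $U$.

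**Lemma A.1 (Moments).** We have $\mathbb EY=0$. Given $I_1,\dots,I_r\in[d]^k$, call their $rk$ positions *legs*. Then $\mathbb E\prod_vY_{I_v}$ is a linear combination, with coefficients independent of $d$ and of the indices, of terms
$$\prod_{\text{matched pairs}}\mathbf 1\{\text{the two indices agree}\}\prod_{\text{unmatched legs}}\theta_{\text{index of the leg}} .$$
The terms range over partial matchings of the legs with no pair inside a single $I_v$.

*Proof.* The entry $H_I(x)$ is the derivative $\partial_I$ of $e^{\langle u,x\rangle-\|u\|^2/2}$ at $u=0$. Conditioning on $z$ gives
$$\mathbb E\Big[y^r\prod_{v=1}^re^{\langle u_v,x\rangle-\|u_v\|^2/2}\Big]=e^{\sum_{v<v'}\langle u_v,u_{v'}\rangle}\sum_{j\ge0}\frac{\mathbb E[y^r\mathrm{He}_j(z)]}{j!}\Big\langle\sum_vu_v,\theta\Big\rangle^j .$$
Differentiation proves the expansion for $yH$, and $r=1$ gives $\mathbb EY=0$. Centering only adds terms in which all legs of some $I_v$ are unmatched. ∎

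**Lemma A.2 (Reduction to a flow).** With high probability, $\|\sqrt nZ\|_F\le d^k$, and there is a piecewise linear path with $w(0)=w^{(0)}$ such that
$$\|w(t)-w^{(\lfloor t/\eta\rfloor)}\|\le d^{-7k},\qquad\|\dot w(t)-\nabla L(w(t))\|\le d^{-7k}$$
for $t\le d^k$, up to the time at which $\|w(t)\|$ reaches $R+1$. Here SGD is continued past its stopping step.

*Proof.* By Markov's inequality, with high probability both $\|\sqrt nZ\|_F^2$ and $n^{-1}\sum_i\|H(x_i)\|_F^2$ are at most $d^{2k}$. On the ball $\|w\|\le3d$, the stochastic gradient then has root mean square at most $d^{3k}$. On the same ball, $\nabla L$ is bounded by $d^{3k}$ and is $d^{3k}$-Lipschitz.

Put $w(t)=w^{(0)}+\int_0^t\nabla L(w^{(\lfloor t'/\eta\rfloor)})\,dt'$. The differences $w^{(i)}-w(i\eta)$ form a martingale, which we stop when $\|w^{(i)}\|>2d$. After $d^k/\eta$ steps its second moment is at most $\eta d^{7k}=d^{-23k}$. By Doob's inequality, it stays below $d^{-11k}$ with high probability. In particular, it is not stopped before $\|w(t)\|$ reaches $R+1$. Hence $\|w(t)-w^{(\lfloor t/\eta\rfloor)}\|\le2d^{-11k}$, and the Lipschitz bound gives the second claim. ∎

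It therefore suffices to show that the path reaches norm $R+1$ before time $d^k$, and to describe it while its norm lies in $[R-1,R+1]$.

From now on $\xi=\sqrt d\,w(t)$ and $g=\xi(0)\sim N(0,I_d)$. With high probability, $\|g\|_\infty\le\ell$ and $\|w^{(0)}\|=1+o(1)$.

## Appendix B. Proof of Theorems 3.1 and 3.2

Let $\phi=\sqrt d\,\theta$, so that $\|\phi\|_\infty\le\ell$. Products and powers of vectors are entrywise, and $\operatorname{av}(v)=d^{-1}\sum_jv_j$. In both theorems $n\ge d^{1+\varepsilon}$. Set
$$\sigma_0=\sqrt\delta+\sqrt{d/n},\qquad\zeta_0=\begin{cases}d^{-1/2},&k\text{ even},\\ \sigma_0,&k\text{ odd}.\end{cases}$$
Note that $d^{-1/2}\le\zeta_0\le\sigma_0$.

### B.1 Signal-Noise Decomposition

Let $\kappa_b$ be the $b$-th cumulant of $m_1/p$. Then $\kappa_1=1$, $\kappa_2=(1-p)/p$, and $|\kappa_b|\le Cp^{1-b}$. Over the mask, $\langle\widetilde w,\theta\rangle$ has cumulants $K_b$ and moments $P_j$ given by
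$$K_b=\kappa_bd^{1-b}\mu_b,\qquad\mu_b=\operatorname{av}(\phi^b\xi^b),\qquad P_j=\sum_{\pi}\prod_{B\in\pi}K_{|B|},$$
where $\pi$ ranges over set partitions of $[j]$. Write $\alpha=K_1=\langle w,\theta\rangle$. The signal part of $L$ is $\lambda P_k$, and $\partial P_k/\partial K_b=\binom kbP_{k-b}$.

For positive integers $\mathbf k=(k_1,\dots,k_h)$ with sum $k$, define
$$\mathcal N_{\mathbf k}(v_1,\dots,v_{k-1})_{j_1}=\sqrt n\,d^{-(h-1)/2}\sum_{j_2,\dots,j_h}Z_I\prod_{l=1}^{k-1}(v_l)_{I(l+1)} ,$$
where $I$ lists $j_1$ a total of $k_1$ times, then $j_2$ a total of $k_2$ times, and so on. By Cauchy–Schwarz and Lemma A.2,
$$\|\mathcal N_{\mathbf k}(v_1,\dots,v_{k-1})\|_2\le d^k\prod_l\|v_l\|_\infty. \tag{2}$$

The moment-cumulant formula gives
$$\mathbb E_m(\widetilde w^{\otimes k})_I=(w^{\otimes k})_I\sum_\pi\prod_{B\in\pi}\kappa_{|B|}\mathbf 1\{I\text{ is constant on }B\}.$$
A partition with $h$ blocks therefore contributes to $\dot\xi$ boundedly many terms $\mathcal N_{\mathbf k}(\xi,\dots,\xi)$. Their coefficients have size at most
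$$Cp^{h-k}d^{1-k/2}d^{(h-1)/2}n^{-1/2}=C\sqrt{d/n}\,(p^2d)^{(h-k)/2}\le C\nu .$$
Consequently,
$$\dot\xi=\sum_{b=1}^kc_b(t)\,\phi^b\xi^{b-1}+\nu\,\mathcal N(\xi,\dots,\xi)+e(t),\qquad c_b=\lambda b\binom kb\kappa_bd^{1-b}P_{k-b}. \tag{3}$$
Here $\mathcal N$ is a combination of the $\mathcal N_{\mathbf k}$ with bounded deterministic coefficients, and $\int\|e\|_2\,dt\le d^{-5k}$.

### B.2 Initialization

The bounds in this subsection involve only $Z$ and $g$. We use the moment method, in the spirit of the tree expansions of Bayati et al. (2015) and Dembo and Gheissari (2021).

A *diagram* $\Gamma$ is a finite bipartite multigraph with index vertices and tensor vertices. Each index vertex $o$ carries a monomial $\phi^{a_o}g^{b_o}$. Each tensor vertex $v$ has $k$ legs, divided into $h_v$ nonempty groups, which are its edges. An assignment $j$ of elements of $[d]$ to the index vertices gives every tensor vertex a multi-index $I_v(j)$. Define
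$$\operatorname{val}\Gamma=\sum_j\ \prod_o\phi_{j(o)}^{a_o}g_{j(o)}^{b_o}\ \prod_v\sqrt n\,d^{-(h_v-1)/2}Z_{I_v(j)} .$$

**Lemma B.1 (Counting).** For a fixed connected diagram, $|\mathbb E\operatorname{val}\Gamma|\lesssim d$ and $\operatorname{Var}(\operatorname{val}\Gamma)\lesssim d$. If the number of tensor vertices is odd, then $|\mathbb E\operatorname{val}\Gamma|\lesssim d\sqrt{d/n}$.

*Proof.* Suppose $\Gamma$ has $N$ tensor vertices and $E$ edges. Expand $\sqrt nZ=n^{-1/2}\sum_iY^{(i)}$, so that each tensor vertex is assigned an example. Group the tensor vertices into $B$ *blocks* with equal examples, and the index vertices into $V$ *classes* with equal indices. Since $Y$ is centered, a term with nonzero expectation has no singleton block. Thus $B\le\lfloor N/2\rfloor$.

Apply Lemma A.1 within each block. Fix the two groupings and the matchings, for which there are boundedly many choices, and let $u$ be the number of unmatched legs. The total contribution of this choice is
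$$\lesssim n^{B-N/2}\,d^{V}\,d^{-(E-N)/2}\,d^{-u/2}=(d/n)^{N/2-B}\,d^{\,B+V-(E+u)/2}. \tag{4}$$

Form the simple quotient graph on blocks and classes, and let $E'$ be its number of edges. It is connected, so $B+V\le E'+1$. In a nonzero term, a matched leg has a partner at a different tensor vertex of the same block, attached to the same class. Hence each quotient edge is the image either of at least two edges, or of one edge whose legs are all unmatched. This gives $2E'\le E+u$. The last exponent in (4) is therefore at most one, which proves both bounds on the mean.

The variance is a sum of covariances between pairs of summands. Two summands that share neither an example nor an index are independent. Every other pair is an assignment for two copies of $\Gamma$ whose quotient graph is connected. Both the expectation of the product and the product of the expectations expand into matchings inside the merged blocks, and both vanish if a merged block is a singleton. The same count bounds their sums by $\lesssim d$. ∎

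Define *words* recursively. The vectors $g$ and $\phi$ are words. If $v_1,\dots,v_{k-1}$ are words, then so are $\mathcal N_{\mathbf k}(v_1,\dots,v_{k-1})$ and $\phi^bv_1\cdots v_{b-1}$ for $2\le b\le k$. A word is *odd* or *even* according to the parity of its total number of factors $\phi$.

**Lemma B.2.** For any fixed finite family of words, the following hold with high probability.

1. Every word satisfies $\|v\|_\infty\lesssim1$.
2. Filling all but one argument of $\mathcal N_{\mathbf k}$ with words gives a linear map $D$ with $\|D\|_{\rm op}\lesssim1$.
3. If $b\le k$ is odd and $v_1,\dots,v_b$ are even words, then $|\operatorname{av}(\phi^bv_1\cdots v_b)|\lesssim\zeta_0$.
4. $\operatorname{av}(\mathcal N(g,\dots,g)^2)\ge c$.

*Proof.* For every fixed $q$, the nonnegative quantities $\sum_jv_j^{2q}$ and $\operatorname{tr}(DD^\top)^q$ are values of connected diagrams. By Lemma B.1 and Markov's inequality, they are at most $d^2$ with high probability. Since $q$ is arbitrary, items 1 and 2 follow.

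The average in item 3 equals $d^{-1}\operatorname{val}\Gamma$ for a connected diagram, so it is within $\lesssim d^{-1/2}$ of its mean. By induction, every word has $\#g+\#\phi+k\,\#\mathcal N$ odd. Thus $\#g+k\,\#\mathcal N$ is odd in a product of an odd number of even words. If $\#g$ is odd, the mean vanishes by the symmetry $g\to-g$. Otherwise $k$ and $\#\mathcal N$ are both odd, and the mean is $\lesssim\sqrt{d/n}\le\zeta_0$.

The quantity in item 4 has variance $\lesssim1/d$, so it suffices to bound its mean from below. Let $U(w)=\mathbb E_m\widetilde w^{\otimes k}$. Its entry at $I$ is $p^{h-k}(w^{\otimes k})_I$ when $I$ has $h$ distinct indices. Since $y^2=1$,
$$\nu^2\,\mathbb E\operatorname{av}(\mathcal N(g,\dots,g)^2)=\sum_j\mathbb E\langle Z,\partial_jU(w^{(0)})\rangle^2\ge\frac{k!-\lambda^2}{n}\sum_j\mathbb E\|\partial_jU(w^{(0)})\|_F^2 .$$
Here $\lambda\le\mathbb E|\mathrm{He}_k(z)|<\sqrt{k!}$. In the last sum, entries with $h=k$ contribute at least $d$, and entries with $h=1$ contribute at least $d(p^2d)^{1-k}$. The right side is therefore at least $c\nu^2$. ∎

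### B.3 Supporting Properties for Entire Training Process

Define
$$a(t)=\int_0^tc_1,\qquad A(t)=\sup_{t'\le t}|a(t')|,\qquad\sigma=A+\sigma_0,\qquad\zeta=A+\zeta_0,\qquad\Psi(t)=\int_0^t\sigma^{k-2}.$$
Fix $\gamma\in(0,1)$. Call $t$ *admissible* if $\|w\|<R+1$ on $[0,t)$ and
$$A(t)\le2\ell,\qquad\Psi(t)\le\ell^3,\qquad\nu t+\delta\Psi(t)\le d^{-\gamma}. \tag{5}$$
Since $t\le\delta^{-(k-2)/2}\Psi(t)$, admissible times are smaller than $d^k$.

**Proposition B.3.** With high probability, the following hold at all admissible times.

1. $\|\xi-g-a\phi\|_\infty\lesssim d^{-\gamma}$. More precisely,
$$\|\xi-g-a\phi-\nu t\,\mathcal N(g,\dots,g)\|_\infty\lesssim d^{-\gamma}(d^{-\gamma}+A)+\delta\Psi .$$
2. For odd $b\le k$, $|\mu_b-\operatorname{av}(\phi^b(g+a\phi)^b)|\lesssim d^{-\gamma}\zeta$. In particular, $|\alpha-\alpha(0)-a|\lesssim d^{-\gamma}\zeta$.
3. $|c_1|\lesssim\sigma^{k-1}$. With $G\sim N(0,1)$,
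$$\big|c_1-\lambda k\,\mathbb E_G(\alpha+\sqrt{K_2}\,G)^{k-1}\big|\lesssim\sqrt\delta\,\zeta\sigma^{k-2}.$$

*Proof.* We argue by continuity under the hypothesis
$$\|\xi\|_\infty\le\ell^3,\qquad|\mu_b|\le\ell^{4k}\zeta\quad\text{for odd }b\le k. \tag{6}$$
Chebyshev's inequality gives $|\operatorname{av}(\phi^bg^b)|\le\ell^{b+1}d^{-1/2}$ for odd $b$, with high probability. Hence $|\operatorname{av}(\phi^b(g+a\phi)^b)|\le C\ell^{3b}\zeta$. Also $\|g+a\phi\|_\infty\le3\ell^2$. So (6) holds strictly at time zero, and items 1 and 2 imply it strictly. It remains to prove the three items assuming (6) on $[0,t]$.

*Step 1: coefficients.* By (6), $|K_b|\lesssim\delta^{b-1}$ for all $b$, and $|K_b|\lesssim\delta^{b-1}\zeta$ for odd $b$. Since $\sqrt\delta\le\sigma$ and $\zeta\le\sigma$, we obtain $|K_b|\lesssim\sigma^b$, and $|K_b|\lesssim\zeta\sigma^{b-1}$ for odd $b$. When $b\ge3$, both bounds gain a factor $\sqrt\delta$.

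Every partition of a set of odd size has a block of odd size. Thus $|P_j|\lesssim\sigma^j$, and $|P_j|\lesssim\zeta\sigma^{j-1}$ for odd $j$. In $c_1=\lambda kP_{k-1}$, the partitions with blocks of size at most two sum to the Gaussian moment in item 3. All other partitions gain $\sqrt\delta$. Recalling that $\zeta=\sigma$ for odd $k$, this proves item 3.

For $b\ge2$ we have $\delta^{b-2}\le\sigma^{b-2}$, and for $b\ge3$ we have $\delta^{b-2}\le\sigma^{b-1}$. Hence $|c_b|\lesssim\delta\sigma^{k-2}$ for $b\ge2$, and $|c_b|\lesssim\delta\zeta\sigma^{k-2}$ for odd $b\ge3$. It follows that
$$\int_0^t|c_b|\lesssim\delta\Psi\le d^{-\gamma}\quad(b\ge2),\qquad\int_0^t|c_b|\lesssim d^{-\gamma}\zeta(t)\quad(b\ge3\text{ odd}). \tag{7}$$

*Step 2: expansion in words.* Treat the $c_b(t)$ as given functions, and put
$$F_t(v)=\nu\mathcal N(v,\dots,v)+\sum_{b\ge2}c_b(t)\phi^bv^{b-1}.$$
Define Picard iterates by
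$$\xi^{[0]}=g+a\phi,\qquad\xi^{[l+1]}(t)=\xi^{[0]}(t)+\int_0^tF_{t'}(\xi^{[l]}(t'))\,dt' .$$
Each $\xi^{[l]}$ is a linear combination of words from a list that depends only on $k$ and $l$. By (5), (7) and induction on $l$:

- All coefficients of $\xi^{[l]}-\xi^{[0]}$ are $\lesssim d^{-\gamma}$.
- Its odd words have coefficients $\lesssim d^{-\gamma}\zeta$. Indeed, an odd word produced by $F$ either has an odd argument, whose coefficient is $\lesssim\zeta$, or comes from an odd $b$.
- All coefficients of $\xi^{[l+1]}-\xi^{[l]}$ are $\lesssim d^{-\gamma(l+1)}$, by multilinearity.

Take $l=\lceil5k/\gamma\rceil$ and apply Lemma B.2 to the words of $\xi^{[l+1]}$. This list is deterministic, so it does not matter that the coefficients depend on the data.

*Step 3: remainder.* By (3), the difference $r=\xi-\xi^{[l]}$ satisfies
$$r(t)=\xi^{[l+1]}(t)-\xi^{[l]}(t)+\int_0^te+\int_0^t\big[F_{t'}(\xi^{[l]}+r)-F_{t'}(\xi^{[l]})\big]\,dt' .$$
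While $\|r\|_2\le d^{-3k}$, the last integrand has norm $\lesssim(\nu+\sum_{b\ge2}|c_b|)\|r\|_2$. For terms linear in $r$, this follows from items 1 and 2 of Lemma B.2. For terms of higher order, it follows from (2) and item 1 of that lemma. Therefore $\sup\|r\|_2\le d^{-4k}+o(1)\sup\|r\|_2$. Since $r(0)=0$, continuity gives $\|r\|_2\le2d^{-4k}$ throughout.

*Step 4: conclusion.* The first bound in item 1 is now immediate. For the second, note that $\|\xi-\xi^{[1]}\|_\infty\lesssim d^{-2\gamma}$. Moreover, $\xi^{[1]}-\xi^{[0]}$ differs from $\nu t\,\mathcal N(g,\dots,g)$ by $\lesssim\nu tA+\delta\Psi$ in the supremum norm.

For item 2, the contribution of $r$ is negligible. What remains is a combination of averages $\operatorname{av}(\phi^bv_1\cdots v_b)$ in which at least one word comes from $\xi^{[l]}-\xi^{[0]}$. If all the words are even, the coefficient is $\lesssim d^{-\gamma}$ and the average is $\lesssim\zeta_0$. Otherwise, the coefficient is $\lesssim d^{-\gamma}\zeta$ and the average is $\lesssim1$. ∎

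### B.4 Feature Growing Phase

*Proof of Theorem 3.1.* Take $\gamma=\min\{\varepsilon,1-\beta\}/3$. By (1),
$$\sqrt{d/n}\le\nu\le d^{-\varepsilon/2}\delta^{(k-2)/2}.$$
Thus $\sigma_0\le2\sqrt\delta$ and $\nu t+\delta\Psi\le(d^{-\varepsilon/2}+\delta)\Psi$. The third constraint in (5) therefore holds strictly whenever the second one holds.

Since $\alpha(0)\sim N(0,1/d)$ and $\beta>0$, with high probability
$$d^{-1/2}/\ell\le|\alpha(0)|\le\ell d^{-1/2}=o(\sqrt\delta).$$
For even $k$, replacing $\theta$ by $-\theta$ preserves $\lambda$, so we may assume $\alpha(0)>0$. By item 1 of Proposition B.3 and Chebyshev's inequality,
$$\mu_2\ge\operatorname{av}(\phi^2g^2)+2a\operatorname{av}(\phi^3g)-o(1)=1-o(1).$$
Hence $K_2=(1-p)\delta\mu_2\ge\delta/2$.

Consider an admissible time at which $a=A$, as is the case at time zero. Item 2 gives $|\alpha|+\sqrt\delta\ge\sigma/3$. For even $k$, it also gives $\alpha\ge\zeta/(2\ell)$. All terms in the expansion of the Gaussian moment are then nonnegative, so
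$$\mathbb E_G(\alpha+\sqrt{K_2}\,G)^{k-1}\ge\begin{cases}\alpha^{k-1}+K_2^{(k-1)/2},&k\text{ odd},\\ \alpha\big(\alpha^{k-2}+K_2^{(k-2)/2}\big),&k\text{ even}.\end{cases}$$
In both cases, item 3 yields $c_1\ge c\,\zeta\sigma^{k-2}/\ell>0$. By continuity, $a$ is increasing and equals $A$ at all admissible times. Therefore $(\log\zeta)'\ge c\Psi'/\ell$, which gives
$$\Psi\le C\ell\log(\zeta/\zeta_0)\le C\ell^2 .$$

Item 1 also gives $\|w-w^{(0)}-a\theta\|\lesssim d^{-\gamma}$, so $A\le\ell+3$. None of the constraints in (5) can therefore become tight. As admissible times are bounded, the path reaches norm $R+1$ before time $d^k$.

At the stopping step, $\|\widehat w-a\theta\|\le1+o(1)$ with $a>0$. Hence
$$\big\|\widehat w/\|\widehat w\|-\theta\big\|\le\frac{2\|\widehat w-a\theta\|}{\|\widehat w\|}\le\frac3\ell .\qquad∎$$

### B.5 Noise Fitting Phase

*Proof of Theorem 3.2.* Put $t_\gamma=d^{-\gamma}/(2\nu)$ and $i_\gamma=\lfloor t_\gamma/\eta\rfloor$. By (1) and $n\le n_*(p)$, we have $\delta^{(k-2)/2}\le\nu$. Also $(d/n)^{(k-2)/2}\le\nu$. Thus $\sigma_0^{k-2}\le C\nu$.

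While $t\le t_\gamma$ and $A\le\sigma_0$, we have $\Psi\le Cd^{-\gamma}$, so (5) holds strictly. Proposition B.3 then gives $\|w\|=1+o(1)$ and $A\lesssim\sigma_0\Psi\lesssim d^{-\gamma}\sigma_0$. By continuity these bounds hold on all of $[0,t_\gamma]$, and item 2 gives
$$|\alpha-\alpha(0)|\lesssim d^{-\gamma}\sigma_0 .$$

By item 1, $\xi(t_\gamma)-g$ differs from $\tfrac12d^{-\gamma}\mathcal N(g,\dots,g)$ by $\lesssim d^{-\gamma}(d^{-\gamma}+\sigma_0)$ in the supremum norm. Item 4 of Lemma B.2 then gives $\|w(t_\gamma)-w^{(0)}\|\ge cd^{-\gamma}$. Both claims follow from $\sigma_0\le2d^{-3\gamma_0/2}$, the bound $|\alpha(0)|\le\ell d^{-1/2}$, and Lemma A.2. ∎

## Appendix C. Proof of Theorem 4.1

The algorithm commutes with sign changes of coordinates, so assume $\theta_j=s^{-1/2}$ on $S$.

### C.1 Initialization

By hypercontractivity, each $Y_I$ has $L^q$ norm at most $Cq^{k/2}$. The Marcinkiewicz–Zygmund inequality gives $\|Z_I\|_{L^q}\le Cq^{(k+1)/2}/\sqrt n$. Taking $q=\ell$ and a union bound, we get $\max_I|Z_I|\le\ell^k/\sqrt n$ with high probability. Choose the constant in the theorem so that
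$$\chi:=\frac{s^{k/2}\ell^k}{\lambda\sqrt n}+d^{-1/2}\le\ell^{-100k}.$$

For $j\in S$, put $u_j=\xi_j$ if $k$ is odd, and $u_j=|\xi_j|$ if $k$ is even. Let $j_*$ maximize $u_j(0)$. For even $k$ the field $\nabla L$ is odd, so we may assume $g_{j_*}>0$. For odd $k$, this holds with probability $1-2^{-s}$. Write
$$X=\xi_{j_*},\qquad M=\max_{j\ne j_*}|\xi_j| .$$
Outside a further event of probability $o(1)$,
$$1/\ell\le X(0)\le\ell,\qquad u_j(0)\le X(0)-\ell^{-2}\quad\text{for }j\in S\setminus\{j_*\}. \tag{8}$$
To see this, note that the density of the maximum on $[0,1]$ is bounded uniformly in $s$. Moreover, given a second-largest value of at most $\ell$, the maximum has conditional density at most $C\ell$, by the Gaussian Mills ratio.

### C.2 Supporting Properties for Entire Training Process

Multiply time by $k\lambda(d/s)^{k/2}\ge1$. Differentiating $L$ and using Lemma A.2 gives
$$\dot\xi_j=\mathbf 1_S(j)\,\mathbb E\Big[\Big(\sum_{l\in S}m_l\xi_l\Big)^{k-1}\,\Big|\,m_j=1\Big]+O\Big(\chi\,\mathbb E\Big[\Big(\sum_lm_l|\xi_l|\Big)^{k-1}\,\Big|\,m_j=1\Big]\Big)+O(d^{-6k}).$$
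We argue by continuity under the hypothesis
$$X\ge1/(2\ell),\qquad M\le\ell^5+2pX, \tag{9}$$
which implies $r:=M/X\le3\ell^6$.

The number of retained coordinates has bounded moments. The number $B$ retained in $S\setminus\{j,j_*\}$ satisfies $\mathbb E[(1+B)^{k-1}\mathbf 1\{B\ge1\}]\le Cps\le C\chi$. Conditioning on $m_{j_*}$, we obtain
$$\dot X=X^{k-1}+O\big(\chi(X+M)^{k-1}\big),$$
$$\dot\xi_j=\mathbf 1_S(j)\big[\xi_j^{k-1}+p(X+\xi_j)^{k-1}\big]+O\big(\chi(M^{k-1}+pX^{k-1})\big)\qquad(j\ne j_*).$$
In particular, $\dot X=(1+O(\ell^{-94k}))X^{k-1}$. So $X$ increases, and the path reaches norm $R+1$ in rescaled time $O(\ell^{k-2})$, provided (9) persists. Using $X$ as the clock,
$$\frac{d\xi_j}{dX}=\mathbf 1_S(j)\Big[\Big(\frac{\xi_j}X\Big)^{k-1}+p\Big(1+\frac{\xi_j}X\Big)^{k-1}\Big]+O\big(\ell^{-94k}(r^{k-1}+p)\big). \tag{10}$$

### C.3 Feature Growing Phase

This step is the tensor power comparison used by Allen-Zhu and Li (2023). While $X\le\ell^{11}$, equation (10) reads
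$$\frac{d\xi_j}{dX}=\mathbf 1_S(j)\Big(\frac{\xi_j}X\Big)^{k-1}+O(\ell^{-80k}).$$
Thus $|\xi_j|\le2\ell$ for $j\notin S$. For odd $k$ the main term is nonnegative, so also $\xi_j\ge-2\ell$ on $S$.

Let $j\in S\setminus\{j_*\}$ and $\bar u=X(0)-\ell^{-2}\ge1/(2\ell)$. Whenever $u_j\ge\bar u$,
$$\frac{d}{dX}\big(u_j^{2-k}-X^{2-k}\big)=O(\ell^{-78k}).$$
If $u_j>\bar u$, then by (8) there is a last earlier moment at which $u_j=\bar u$. Integrating from that moment gives
$$u_j^{2-k}\ge\bar u^{2-k}-X(0)^{2-k}-O(\ell^{11-78k})\ge\tfrac12\ell^{-k-1}.$$
Since $(k+1)/(k-2)\le4$, we conclude that $M\le2\ell^4$ in this phase. Hence (9) holds strictly.

### C.4 Converging Phase

For $X\ge\ell^{11}$, hypothesis (9) gives $r\le\ell^5/X+2p=o(1)$. Equation (10) becomes
$$\frac{d\xi_j}{dX}=\mathbf 1_S(j)\,p+O(r^2)+o(p).$$
The integral of $r^2$ from $\ell^{11}$ to $X$ is at most $2/\ell+8p^2X$. Therefore, uniformly over $j\ne j_*$,
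$$\xi_j=\mathbf 1_S(j)\,pX+O(\ell^4)+o(pX). \tag{11}$$
This again implies (9) strictly, which completes the continuity argument.

When $\|w\|\in[d-1,d+1]$, (11) gives $X=(1+o(1))d^{3/2}$, and so $pX=(1+o(1))\sqrt d$. Dividing by $\sqrt d$ and applying Lemma A.2,
$$\widehat w_{j_*}=(1+o(1))\|\widehat w\|,\qquad\widehat w_j=\mathbf 1_S(j)+o(1)\quad(j\ne j_*).$$
Both claims of Theorem 4.1 follow. ∎
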